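# Linear Convergence over Distributed Features with Nearly Optimal Communication and No Rank or Smoothness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents holds the columns of a matrix with $E$ rows (samples) and $Q$ columns (features). The agents minimize a sum of private convex functions plus a convex loss on each row. For general non-smooth losses, the known linear rates for decentralized algorithms need a rank condition that forces $E\le Q$. We show that no rank, smoothness, or strong convexity condition is needed. Our randomized algorithm halves the optimality gap by sending $\tilde O(E+Q^2)$ numbers per link, independently of all condition numbers. Collecting the data takes $EQ$ numbers. When $E\ge Q^2$, the total communication is optimal up to logarithmic factors, on every connected graph and among all protocols.

## I. Introduction

Let $K$ agents be the nodes of a connected graph. Agent $k$ owns a variable $w_k\in\mathbb R^{Q_k}$, a convex function $J_k$, and a matrix $B_k\in\mathbb R^{E\times Q_k}$. Together the agents solve the sharing problem

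$$\min_{w_1,\dots,w_K}\ F(w):=\sum_{k=1}^K J_k(w_k)+g\Big(\sum_{k=1}^K B_kw_k\Big),\qquad g(z)=\sum_{i=1}^E g_i(z_i).\tag{1}$$

The scalar convex functions $g_i$ are common knowledge. We write $B=[B_1\ \cdots\ B_K]\in\mathbb R^{E\times Q}$ and denote its rows by $b_i^{\top}$.

Problem (1) covers support vector machines, quantile regression and generalized linear models over distributed features. It also covers resource allocation under capacity constraints. In learning applications one usually has $E\gg Q$, so $B$ cannot have full row rank, and no agent can evaluate even one $b_i^\top w$ alone. We ask how much communication a high-accuracy solution requires.

**Literature Review.** Alghunaim, Yan and Sayed [1] proved a linear rate for a general convex $g$, assuming that the $J_k$ are smooth and strongly convex and that every $B_k$ has full row rank. Later works [2]–[4] treat the cases where $B$ has full row rank or $g$ is smooth. Optimal first-order rates for affine equality constraints appear in [5]. All these methods send $E$ numbers per link in each iteration, and their iteration counts are polynomial in condition numbers.

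Methods that sample rows send fewer numbers per iteration [6]. For an averaged Lipschitz loss, bounded rows and a $\nu$-strongly convex regularizer, accelerated dual coordinate ascent [7] reaches accuracy $\varepsilon$ with $\tilde O(E+\sqrt{E/(\nu\varepsilon)})$ inner products. This is polynomial in $1/\varepsilon$. Cutting-plane protocols [8] depend logarithmically on $\varepsilon$, but their $\tilde O(Q)$ evaluations of $Bw$ cost as much as sending $B$. Better high-accuracy protocols are known when agents hold complete rows [9], [10].

The closest techniques come from interior-point methods for tall matrices. Building on weighted path following [11], the works [12], [13] solve linear programs in time $\tilde O(EQ+Q^3)$ and $\tilde O(EQ+Q^{2.5})$. The work [14] obtains time $\tilde O(EQ+\mathrm{poly}(Q))$ for general losses. These algorithms read all of $B$. Their sketches are linear, so they might be adapted to give $\tilde O(E+\mathrm{poly}(Q))$ communication, although we know of no such result. We borrow two ideas from them: giving each row a weight of at least $Q/E$, and using heavy-hitter sketches on dyadic time scales to find the rows that have changed. We also use the Gaussian variational objective [15], entropic smoothing [16], and gradient estimates in the spirit of nested variance reduction [17].

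**Contribution.** We give an algorithm that halves the optimality gap of (1) with $\tilde O(E+Q^2)$ numbers per link, for arbitrary convex $J_k$ and $g_i$ and arbitrary $B$ (Theorem 1). When $E\ge Q^2$, one halving therefore costs as much communication as polylogarithmically many iterations of [1]. We also show that every protocol needs $\Omega(KE)$ bits in total (Theorem 2), which matches the upper bound in that regime.

The algorithm follows no central path. It moves a Gaussian distribution by $\tilde O(Q)$ descent steps. The main new ingredient is a midpoint inequality: if two Gaussians differ on many rows, their midpoint has a much smaller potential than their average. This lets us charge all communication to decrease of the potential.

The result concerns communication only. Local computation is not counted, and the logarithmic exponents are large. We do not treat non-separable $g$, and we do not prove that the $Q^2$ term is necessary.

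**Notation.** The Euclidean unit ball is $\mathbb B$, and $\xi$ is a standard Gaussian vector or scalar. We fix $n\ge C_0(E+Q)^2$, where $C_0$ is a large absolute constant, and set

$$\lambda=\ln n,\qquad h=\lambda^{-3},\qquad \tau=\lambda^{-9},\qquad \beta=Q/E .$$

All constants in asymptotic notation are absolute. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le\lambda^{O(1)}b$. We write $a\approx b$ if $(1-o(1))b\le a\le(1+o(1))b$, using the semidefinite order for matrices. "With high probability" (w.h.p.) means with failure probability $e^{-\Omega(\lambda^2)}$. A function has *curvature in* $[a,b]$ if it is $a$-strongly convex and $b$-smooth. Sample sizes are rounded up to integers.

## II. Normalized Reformulation

This section states the assumptions and reduces one halving of the gap to a well-scaled problem.

**Assumption 1 (Objective).** The functions $J_k$ and $g_i$ are proper, closed and convex, each $Q_k\ge1$, and (1) has a solution $w^\star$ with value $F^\star$. The agents know a *rounding* $(w^0,R^0,\Delta)$, meaning that $R^0$ is invertible, $\Delta>0$, and

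$$F\le F^\star+\Delta\ \text{ on }\ w^0+R^0\mathbb B,\qquad w^\star\in w^0+nR^0\mathbb B .\tag{2}$$

For example, suppose $\|w^\star\|\le\varrho$ and $F$ is $G$-Lipschitz on $\varrho\mathbb B$. Then $(0,\varrho I,2G\varrho)$ is a rounding. If $F$ contains constraints, (2) asks for a strictly feasible point.

**Assumption 2 (Network).** The graph is undirected and connected. The agents have a common source of randomness, and local computation is exact and free.

The only communication primitive is a *sum*: each agent supplies one number, and all agents learn the total. A sum costs two numbers on each link of a spanning tree. Sums that can be computed simultaneously form a *batch*.

We call a quantity *public* if every agent knows it. For public $y$ and $w$, the number $y^\top Bw=\sum_ky^\top B_kw_k$ is one sum.

**Lemma 1 (Normalization).** *With $\tilde O(E)$ sums, the agents can set up a function*

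$$f(x)=f_0(x)+\sum_{i=1}^E\ell_i(a_i^\top x),\qquad x\in\mathbb R^Q,$$

*that w.h.p. has the following properties. Here $A$ is the matrix with rows $a_i^\top$.*

*(a) The $\ell_i$ are public, and $f_0$ is a sum of $K$ functions, each known to one agent. Moreover $\|a_i\|\le2$, and $y^\top Ax$ is one sum for public $y$ and $x$.*

*(b) The functions $f_0$ and $\ell_i$ have curvature in $[n^{-O(1)},n^{O(1)}]$. Each $\ell_i$ is infinitely differentiable, and $s_i:=\sqrt{\beta/\ell_i''}$ is $1$-Lipschitz.*

*(c) Let $x^\star=(R^0)^{-1}(w^\star-w^0)$. Both $f(0)$ and $f(x^\star)$ are at most $\min f+3Q\lambda^2$.*

*(d) If $f(x)\le\min f+10Q$, then $F(w^0+0.9R^0x)\le F^\star+\Delta/2$.*

*Proof.* See Appendix A. ∎

## III. Gaussian Reformulation

We now replace points by Gaussian distributions. A *state* $p=(x,R)$, with $R$ invertible, is the law of $x+R\xi$. Define

$$\Phi(p)=\mathbb E_pf-\min f-\ln|\det R|,\qquad \psi(p)=\mathbb E_p\nabla f,\qquad H(p)=\mathbb E_p\nabla^2f .$$

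Row $i$ sees the state through $z_i=a_i^\top x$, $r_i=R^\top a_i$ and $\sigma_i=\|r_i\|$. Its slope, curvature, scale and weight are

$$y_i=\mathbb E\,\ell_i'(z_i+\sigma_i\xi),\quad d_i=\mathbb E\,\ell_i''(z_i+\sigma_i\xi),\quad \rho_i=\sigma_i+s_i(z_i),\quad \omega_i=d_i\rho_i^2 .\tag{3}$$

These are public functions of $(z_i,\sigma_i)$. We drop the index when discussing one row, and use primes for the quantities of a second state.

By Lemma 1(b), an event of probability $e^{-\Omega(\lambda^2)}$ contributes an $o(1)$ fraction to any expected Hessian. We use this repeatedly. In particular, truncating at $|v^\top\xi|\le\lambda\|v\|$ gives, for every vector $v$,

$$\mathbb E\big[\ell''(z+r^\top\xi)\,(v^\top\xi)^2\big]\le2\lambda^2d\,\|v\|^2 .\tag{4}$$

**Lemma 2 (Stability).**

*(a) Let $p'=(x+Ru,\,Re^{tvv^\top})$, where $\|v\|=1$ and $\|u\|,|t|\le h$. Then $H(p')\approx H(p)$.*

*(b) If $|z'-z|+|\sigma'-\sigma|\le\lambda^{-6}\rho$, then $\rho'\approx\rho$, $d'\approx d$ and $|y'-y|\le d\rho$.*

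*(c) Every row satisfies $\beta\le\omega\le2\beta+\lambda^4d\sigma^2$.*

*Proof.* (a) Use coordinates in which $p$ is standard. The logarithm of the density ratio depends only on the projection onto $\mathrm{span}\{u,v\}$. It is $O(h\lambda^2)=o(1)$ when that projection has norm at most $\lambda$. This event holds w.h.p. under both states.

(b) The claim on $\rho$ holds because $s$ is $1$-Lipschitz. If $\sigma\le\rho/\lambda^2$, then $s(z'+\sigma'\xi)\approx\rho$ for $|\xi|\le\lambda$, and hence

$$d'\approx\beta/\rho^2\approx d .\tag{5}$$

Otherwise $z$ and $\sigma$ change by at most $\lambda^{-4}\sigma$, and the argument of (a) applies in one dimension. Finally, $\partial_zy=d$, and $|\partial_\sigma y|\le2\lambda d$ by (4) and the Cauchy–Schwarz inequality. Integrating along the segment bounds $|y'-y|$.

(c) Jensen's inequality gives $d\ge\beta\,\mathbb E(s(z)+\sigma|\xi|)^{-2}\ge\beta/\rho^2$. The upper bound follows from (5) if $\sigma\le\rho/\lambda^2$, and is immediate otherwise. ∎

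Call a state *admissible* if $\Phi(p)\le Q\lambda^3$.

**Lemma 3 (Admissible States).** *Every state satisfies $\Phi(p)\ge-O(Q\lambda)$. Every admissible state satisfies*

$$\|x\|,\|R\|\le n^{O(1)},\qquad \|R^{-1}\|\le e^n,\qquad \sum_i\omega_i\lesssim Q .$$

*Proof.* Let $\mathcal E=\mathbb E_pf-\min f$, and let $x_f$ minimize $f$. By Lemma 1(b,c), $\|x_f\|\le n^{O(1)}$ and

$$\mathcal E\ge n^{-O(1)}\big(\|x-x_f\|^2+\|R\|^2\big).$$

Therefore $\ln|\det R|\le Q\ln\|R\|\le\mathcal E/2+O(Q\lambda)$, and so $\Phi\ge\mathcal E/2-O(Q\lambda)$. For an admissible state this gives $\mathcal E\le3Q\lambda^3$, which bounds $\|x\|$ and $\|R\|$. Together with $\ln|\det R|\ge-Q\lambda^3$, it also bounds $\|R^{-1}\|$.

Let $T_i(t)=\ell_i(z_i+t)-\ell_i(z_i)-\ell_i'(z_i)t\ge0$. Gaussian integration by parts and truncation give

$$d_i\sigma_i^2=\mathbb E[(\xi^2-1)T_i(\sigma_i\xi)]\le2\lambda^2\,\mathbb E\,T_i(\sigma_i\xi).$$

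Moreover, $\sum_i\mathbb E\,T_i(\sigma_i\xi)\le\mathbb E_pf-f(x)\le\mathcal E$. Lemma 2(c) and $\beta E=Q$ complete the proof. ∎

Given $p=(x,R)$ and a second state $p'$, we always represent the latter as $(x',R')$ with $R'=Re^M$ and $M$ symmetric. If $p'$ has covariance $\Sigma'$, this means $M=\frac12\ln(R^{-1}\Sigma'R^{-\top})$. Define

$$\mathrm{mid}(p,p')=\big(\tfrac12(x+x'),\,Re^{M/2}\big),\qquad \delta_i^2=(z_i'-z_i)^2+\|r_i'-r_i\|^2,$$

$$D(p,p')=\sum_id_i\min\{\delta_i^2,\rho_i^2\}+\sum_id_i'\min\{\delta_i^2,\rho_i'^2\}.\tag{6}$$

The quantity $D$ will govern the communication needed to move from $p$ to $p'$. It also bounds the gain from moving to their midpoint.

**Lemma 4 (Midpoint).** *For any two states,*

$$\Phi(p)+\Phi(p')-2\Phi(\mathrm{mid}(p,p'))\ge\lambda^{-15}D(p,p').$$

*Proof.* The determinant terms cancel. Since $e^M\preceq((I+e^M)/2)^2$, convexity gives

$$\mathbb E_{\mathrm{mid}(p,p')}f_0\le\mathbb E f_0\big(\tfrac12(x+x')+\tfrac12(R+R')\xi\big)\le\tfrac12(\mathbb E_pf_0+\mathbb E_{p'}f_0).$$

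Now fix a row. For $t\in[0,1]$, put $z_t=z+t(z'-z)$, $r_t=e^{tM}r$ and $\varphi(t)=\mathbb E\,\ell(z_t+r_t^\top\xi)$. Let $d_t$ be the corresponding curvature. Integration by parts and the identity $r_t^\top\ddot r_t=\|\dot r_t\|^2$ give

$$\varphi''(t)=\mathbb E\big[\ell''(z_t+r_t^\top\xi)(\dot z_t+\dot r_t^\top\xi)^2\big]+d_t\|\dot r_t\|^2 .$$

The first term is nonnegative. By (4), it is also at least $\frac12d_t\dot z_t^2-2\lambda^2d_t\|\dot r_t\|^2$. Keeping only a fraction $1/(4\lambda^2)$ of that term yields

$$\varphi''(t)\ge\frac{d_t}{8\lambda^2}\big(\dot z_t^2+\|\dot r_t\|^2\big).$$

The distance $\delta(t)=\|(z_t-z,\,r_t-r)\|$ is nondecreasing in $t$. Let $b$ be the largest $t\le1$ with $\delta(t)\le\lambda^{-6}\rho/2$. Lemma 2(b) gives $d_t\ge d/2$ on $[0,b]$. Integrating in an eigenbasis of $M$ gives the identity

$$\int_0^b\min\{t,b-t\}\big(\dot z_t^2+\|\dot r_t\|^2\big)\,dt=\tfrac14\delta(b)^2 .$$

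Consequently,

$$\varphi(0)+\varphi(1)-2\varphi(\tfrac12)=\int_0^1\min\{t,1-t\}\varphi''(t)\,dt\ge\frac{d\,\delta(b)^2}{64\lambda^2}\ge\frac{d\min\{\delta^2,\rho^2\}}{256\lambda^{14}} .$$

Reversing the path gives the same bound with $d'$ and $\rho'$. Average the two bounds and sum over the rows. ∎

## IV. Decentralized Strategy

All agents run the same program, and every state is public. The row quantities depend on $A$, so the agents know them only approximately.

### A. Summaries

A *summary of age $\alpha\le\lambda^2$* of a state $p$ consists of public numbers $\bar z_i$ and $\bar\sigma_i\ge0$ and a public vector $\bar u$ such that

$$|\bar z_i-z_i|+|\bar\sigma_i-\sigma_i|\le\alpha\tau\rho_i\ \ \text{for all }i,\qquad \|\bar u-R^\top\psi(p)\|\le\alpha\tau .\tag{7}$$

Let $\bar y_i,\bar d_i,\bar\rho_i,\bar\omega_i$ be the quantities (3) evaluated at $(\bar z_i,\bar\sigma_i)$. By Lemma 2(b),

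$$\bar d_i\approx d_i,\qquad\bar\rho_i\approx\rho_i,\qquad\bar\omega_i\approx\omega_i,\qquad|\bar y_i-y_i|\le d_i\rho_i .\tag{8}$$

**Lemma 5 (Transfer).** *Let $p$ and $p'$ be admissible, let $m\ge1$, and let a summary of $p$ of age $\alpha\le\lambda^2-1$ be given. There is a procedure $\mathrm{Transfer}(p,p',m)$ that uses $\tilde O(m(E/Q+Q))$ sums in $\tilde O(1)$ batches. W.h.p., one of the following holds:*

- *It returns a summary of $p'$ of age $\alpha+1$.*
- *It rejects, and $D(p,p')\ge\lambda^{15}m$.*

*Proof.* See Appendix B. ∎

### B. Elementary Step

The procedure $\mathrm{Step}(p)$ takes a state with a summary. It draws a $Q\lambda^4\times E$ matrix $\Pi$ with independent $\mathcal N(0,1/(Q\lambda^4))$ entries. With $\bar D=\mathrm{diag}\{\bar d_i\}$, define

$$\hat S=R^\top\big(\mathbb E_p\nabla^2f_0+A^\top\bar D^{1/2}\Pi^\top\Pi\bar D^{1/2}A\big)R .$$

W.h.p., $\Pi$ preserves all norms in a fixed $Q$-dimensional subspace up to a factor $1\pm o(1)$ [18]. Hence $\hat S\approx S:=R^\top H(p)R$.

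The matrix $\hat S$ is never formed. Multiplying it by a public vector takes $\tilde O(Q)$ sums. We use $\lambda^4$ power iterations from a Gaussian start. For a positive definite matrix, they w.h.p. return a unit vector whose Rayleigh quotient is within a factor $1-o(1)$ of the largest.

The procedure takes the first applicable action below.

1. Apply the power method to $I+\hat S$ and obtain $v$. If $\kappa:=v^\top\hat Sv\ge2$, return $(x,Re^{-(h/\kappa)vv^\top})$.
2. Apply it to $4I-\hat S$ and obtain $v$. If $v^\top\hat Sv\le\frac12$, return $(x,Re^{hvv^\top})$.
3. If $\|\bar u\|\ge h/10$, return $(x-\frac h{50}R\bar u/\|\bar u\|,\,R)$.
4. Halt at $p$.

**Lemma 6 (Descent).** *Step uses $\tilde O(Q)$ sums in $\tilde O(1)$ batches. W.h.p., it either decreases $\Phi$ by at least $\lambda^{-7}$ or halts at a state satisfying*

$$\tfrac13I\preceq R^\top H(p)R\preceq3I,\qquad\|R^\top\psi(p)\|\le h/8 .\tag{9}$$

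*Proof.* For $|t|\le h$, integration by parts and Lemma 2(a) give

$$\frac{d}{dt}\Phi(x,Re^{tvv^\top})=(1\pm o(1))\,v^\top\hat Sv-1 .$$

Actions 1 and 2 therefore decrease $\Phi$ by at least $h/3$. If neither applies, the first part of (9) holds.

In action 3, the initial directional derivative is at most $-0.09h$, by (7). The second derivative along the step is at most $4$. The decrease is thus at least $0.09h^2/50-2(h/50)^2=h^2/1000\ge\lambda^{-7}$. In action 4, the second part of (9) follows from (7). ∎

### C. Recursive Midpoint Descent

The procedure $\mathrm{Advance}(j,p)$ takes and returns a state with a summary.

1. If $j=0$, set $q=\mathrm{Step}(p)$. Otherwise set $q=\mathrm{Advance}(j-1,\mathrm{Advance}(j-1,p))$.
2. While $\mathrm{Transfer}(p,q,2^j)$ rejects, replace $q$ by $\mathrm{mid}(p,q)$.
3. Return $q$ with the summary produced in line 2.

Every random choice uses fresh randomness. A halt in Step ends the whole recursion.

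One *iteration* of the algorithm starts from a rounding $(w^0,R^0,\Delta)$ and builds $f$ by Lemma 1. It sets $p_0=(0,n^{-C_1}I)$, where $C_1$ is a large absolute constant. By Lemma 1(b,c), this state is admissible, and the all-zero summary is valid with age $1$.

The iteration then calls $\mathrm{Advance}(j_0,p_0)$ with $j_0=\lceil\log_2(2Q\lambda^{10})\rceil$. When Step halts at $(x,R)$, the output is

$$\big(w^0+0.9R^0x,\ \ 0.4R^0R,\ \ \Delta/2\big).\tag{10}$$

Iteration $t\ge1$ starts from the previous output and uses $nt$ in place of $n$. We write $w^t$ for the center it produces. An iteration that would exceed the budget in Theorem 1 is aborted and counts as a failure.

## V. Linear Convergence Result

We first show that a halting state locates the near-minimizers of $f$.

**Lemma 7 (Halting State).** *Suppose that $(x,R)$ satisfies (9). Then $f\le\min f+10Q$ on $x+\frac12R\mathbb B$. Moreover, every point at which $f\le\min f+3Q\lambda^2$ lies in $x+32Q\lambda^5R\mathbb B$.*

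*Proof.* Let $\phi(u)=\mathbb E f(x+R(u+\xi))$. By Lemma 2(a), $\frac14I\preceq\nabla^2\phi\preceq4I$ on $h\mathbb B$. Take expectations in the tangent inequality for $f$ at $x+R(u_0+\xi)$. This gives

$$f(x+Ru)\ge\phi(u_0)+\nabla\phi(u_0)^\top(u-u_0)-\mathrm{tr}\,\nabla^2\phi(u_0).$$

Let $u_0$ be the projection of $u$ onto $h\mathbb B$. Then $\phi(u_0)\ge\phi(0)-h^2/8$. If $\|u\|>h$, the radial derivative of $\phi$ at $u_0$ is at least $h/4-h/8$. Hence, for every $u$,

$$f(x+Ru)\ge\phi(0)-5Q+\tfrac h8\|u\| .$$

Since $\phi(0)\ge\min f$, the second claim follows. We also obtain $\phi(0)\le\min f+5Q$.

Now let $\|u\|\le\frac12$. Multiply the standard Gaussian density by $1+\sqrt{\pi/2}\,\|u\|\,\mathrm{sign}(u^\top\xi)$, a factor that lies in $[0,2]$. The result is a probability density with mean $u$. Jensen's inequality gives $f(x+Ru)-\min f\le2(\phi(0)-\min f)\le10Q$. ∎

**Theorem 1 (Linear Convergence).** *Under Assumptions 1 and 2, with probability at least $1-1/n$,*

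$$F(w^t)-F^\star\le2^{-t}\Delta\qquad\text{for all }t\ge0 .$$

*Iteration $t$ sends at most*

$$(E+Q^2)\,\ln^{C}(nt)$$

*numbers over each link of a spanning tree, in at most $Q\ln^C(nt)$ batches. The constant $C$ is absolute.*

*Proof.* See Appendix C. ∎

Accuracy $\varepsilon$ therefore costs $\tilde O(E+Q^2)\log(\Delta/\varepsilon)$ numbers per link, up to powers of $\log\log(\Delta/\varepsilon)$. If $F$ is $\nu$-strongly convex, as in [1], then also $\|w^t-w^\star\|^2\le2^{1-t}\Delta/\nu$. The algorithm does not need to know $\nu$.

**Corollary 1 (Bits).** *Suppose that $B$ has integer entries of magnitude at most $n$, and that the initial rounding is $(0,\varrho I,\Delta)$ with $1\le\varrho\le n$. Then the first $\lambda^2$ iterations can be carried out, with the same guarantee, using $\tilde O(E+Q^2)$ bits on each link of a spanning tree.*

*Proof.* See Appendix C. ∎

**Remark 1 (Other Partitions).** The algorithm accesses $B$ only through numbers of the form $y^\top Bw$. Theorem 1 therefore holds whenever $B$ is a sum of matrices held by the agents. This includes every partition of its entries.

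## VI. Lower Bound

The term $E$ is necessary even for well-conditioned ridge regression. Let $Q_k=1$, $B\in\{0,1\}^{E\times K}$ and $\nu=4K^2E^2$, and consider

$$F(w)=\tfrac\nu2\|w-e_1\|^2+\tfrac12\|Bw\|^2 ,\tag{11}$$

where $e_1$ is the first coordinate vector.

**Theorem 2 (Lower Bound).** *Fix any connected graph with $K\ge2$, and let $E$ exceed an absolute constant. Consider any randomized message-passing protocol in which agent $k$ outputs $w_k$. Suppose that, for every $B$, it achieves $F(w)-F^\star<1/(32\nu)$ with probability at least $2/3$. Then it sends $\Omega(KE)$ bits in expectation when $B$ is uniformly random.*

*Proof.* We have $w^\star=(I+B^\top B/\nu)^{-1}e_1$ and $\|B^\top B\|\le KE$. For $k\ge2$, it follows that

$$|w_k^\star+B_k^\top B_1/\nu|\le(KE/\nu)^2=1/(4\nu).$$

Success implies $\|w-w^\star\|<1/(4\nu)$. Agent $k$ can then recover the integer $B_k^\top B_1$ by rounding $-\nu w_k$.

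Let $c_k$ be the expected number of bits on the links incident to agent $k$. Let one party simulate agent $k$ and a second party simulate all other agents. Stop after $12c_k$ bits. By Markov's inequality, this computes the inner product modulo two of uniform $E$-bit vectors with probability at least $7/12$. That task needs $E/2-O(1)$ bits [20], so $c_k=\Omega(E)$. Summing over $k\ge2$ counts each link at most twice. ∎

Problem (11) has the rounding $(0,I,3\nu)$, and the required accuracy takes $O(\log(KE))$ halvings. Further features can be added as zero columns. Thus, for $E\ge Q^2$ and $n$ polynomial in $E$, the class in Corollary 1 has total communication complexity $\tilde\Theta(KE)$ bits on every connected graph.

## VII. Conclusion

For separable coupling functions, the communication needed to solve the sharing problem can be bounded independently of rank, smoothness and conditioning. Each halving of the gap costs $\tilde O(E+Q^2)$ numbers per link, which is nearly optimal when $E\ge Q^2$. We leave open whether the $Q^2$ term is necessary and whether a similar bound holds for non-separable $g$.

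## Appendix A: Proof of Lemma 1

Let $W$ be a public matrix and $b$ a row of $B$ or $A$. The root mean square of $b^\top W\xi$ over $\lambda^{20}$ independent Gaussian vectors is w.h.p. within a factor $1\pm\tau$ of $\|W^\top b\|$. We call this *reading* the norm. It takes $\tilde O(1)$ sums.

**Rescaling.** For each row, compute $b_i^\top w^0$ and read $\|(R^0)^\top b_i\|$. Let $a_i$ be a public multiple of $(R^0)^\top b_i$ with $1\le\|a_i\|\le2$. For a zero row, take $a_i=0$ and $u_i=0$ below.

Put $\Gamma=Q\lambda^2$ and

$$\bar F(x)=\frac\Gamma\Delta\big(F(w^0+R^0x)-F(w^0)\big).$$

By (2), $-\Gamma\le\min\bar F\le0$, and $\bar F\le\Gamma$ on $\mathbb B$.

Every term of $F$ has a subgradient at $w^0$. Those of the $g_i$ can be chosen publicly. Subtracting the tangents gives

$$\bar F(x)=c^\top x+\sum_ju_j(P_jx),\qquad u_j\ge0,\quad u_j(0)=0 .$$

Here $j$ ranges over rows and agents. For a row, $P_j=a_j^\top$ and $u_j$ is public. For an agent, $P_j=I$ and $u_j$ is known to that agent. The vector $c$ is a sum of $K$ locally known vectors.

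Since $c^\top x\le\bar F(x)$, we have $\|c\|\le\Gamma$. Hence each $u_j$ is at most $2\Gamma$ on the unit ball of its argument.

**Smoothing.** Define

$$v_j(t)=\min_{t'}\Big\{u_j(t')+\frac{n^{20}}2\|t-t'\|^2\Big\}+\frac{\|t\|^2}{2n^3},\qquad V(x)=c^\top x+\sum_jv_j(P_jx).$$

Each $v_j$ has curvature in $[n^{-3},2n^{20}]$. Let $f_0$ be $c^\top x$ plus the agents' terms of $V$. For each row, set

$$\ell_i(z)=\beta\ln\int_{\mathbb R}\exp\big((yz-v_i^*(y))/\beta\big)\,dy ,$$

where $v_i^*$ is the convex conjugate of $v_i$. Comparison with Gaussian integrals gives $|\ell_i-v_i|=O(\beta\lambda)$. Therefore

$$|f-V|=O(Q\lambda)\quad\text{everywhere.}\tag{12}$$

The normalized integrand is a log-concave density. Its variance is $\beta\ell_i''$ and its third central moment is $\beta^2\ell_i'''$. We use two standard facts:

- A density $e^{-W}$, where $W$ has curvature in $[a,b]$, has variance in $[1/b,1/a]$. These are the Cramér–Rao and Brascamp–Lieb inequalities.
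- A centered log-concave variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [16].

The first gives $n^{-3}\le\ell_i''\le2n^{20}$. The second gives $|\ell_i'''|\le2\beta^{-1/2}(\ell_i'')^{3/2}$, which says $|s_i'|\le1$. This proves (a) and (b).

**Comparison with $\bar F$.** Since $\|x^\star\|\le n$, we have $V(x^\star)\le\min\bar F+1$. Also $V(0)=0$. We claim that

$$V(x)\le n\ \Longrightarrow\ \bar F(0.9x)\le0.9V(x)+1 .\tag{13}$$

The quadratic terms and $\|c\|\le n$ give $\|x\|\le3n^4$. Let $t_j$ attain the minimum defining $v_j(P_jx)$, and put $\eta_j=P_jx-t_j$. Then $\frac12n^{20}\|\eta_j\|^2\le V(x)-c^\top x\le4n^5$, so $\|\eta_j\|\le n^{-7}$. By convexity,

$$u_j(0.9P_jx)\le0.9u_j(t_j)+0.1u_j(9\eta_j)\le0.9v_j(P_jx)+2\Gamma\|\eta_j\| .$$

Summing over $j$ proves (13).

Applying (13) at the minimizer of $V$ gives $\min V\ge-2\Gamma$. With (12), this proves (c).

If $f(x)\le\min f+10Q$, then $V(x)\le\min\bar F+O(Q\lambda)$. By (13),

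$$\bar F(0.9x)\le\min\bar F+0.1\Gamma+O(Q\lambda)\le\min\bar F+\Gamma/2 ,$$

which is (d). ∎

## Appendix B: Proof of Lemma 5

The slope $y_i$ depends on $\sigma_i$, which the agents can read only approximately. We first construct an exactly unbiased estimate of it.

Fix a row and put $N=\lceil\lambda^{16}\rceil$. Let $\zeta$ be one coordinate of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$. Define the public function $\Upsilon(z,\sigma)=\mathbb E\,\ell'(z+\sigma\zeta)$. Draw one standard Gaussian $Q\times N$ matrix $\Xi$, and set

$$Y=\Upsilon\big(z,\|\Xi^\top r\|/\sqrt N\big),\qquad Y'=\Upsilon\big(z',\|\Xi^\top r'\|/\sqrt N\big).$$

Computing both takes $2N+2$ sums.

**Lemma 8 (Unbiased Slopes).** *We have $\mathbb EY=y$ and $\mathrm{Var}\,Y\lesssim d^2\rho^2$, and likewise for $Y'$. If $\delta\le\tau\rho$, then $\mathbb E(Y'-Y)^2\lesssim d^2\delta^2$.*

*Proof.* Write $\hat\sigma=\|\Xi^\top r\|/\sqrt N$, and define $\hat\sigma'$ similarly. The product $\hat\sigma\zeta$ has law $\mathcal N(0,\sigma^2)$, so $\mathbb EY=y$.

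The density of $\zeta$ is $O(1)\cdot(1-t^2/N)_+^{(N-3)/2}$, which is at most a constant times the standard Gaussian density. By (4) and Lemma 2(b), $\Upsilon$ is therefore $O(\lambda d)$-Lipschitz on the neighborhood of $(z,\sigma)$ specified in Lemma 2(b). It is $n^{O(1)}$-Lipschitz everywhere.

W.h.p., $(z,\hat\sigma)$ lies in that neighborhood. So does $(z',\hat\sigma')$ when $\delta\le\tau\rho$. The fourth moments of $\hat\sigma-\sigma$ and $\hat\sigma'-\hat\sigma$ are $O(\sigma^4)$ and $O(\delta^4)$. Apply the Lipschitz bounds to $Y-\Upsilon(z,\sigma)$ and to $Y'-Y$, using the Cauchy–Schwarz inequality on the exceptional event. ∎

Transfer has four stages. Let $D_1$ and $D_2$ be the two sums in (6). Put $W=[\,x'-x,\ R'-R\,]$, so that $\delta_i=\|W^\top a_i\|$.

**Stage 1: test $D_1$.** Note that $D_1=\sum_i\omega_i\min\{\delta_i^2/\rho_i^2,1\}$. Let $\bar\Omega=\sum_i\bar\omega_i$, which is $\tilde O(Q)$ by Lemma 3.

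Sample $\lambda^2\bar\Omega$ rows independently, with probabilities $\bar\omega_i/\bar\Omega$, and read their $\delta_i$. Let $\hat D$ be $\bar\Omega$ times the average of the resulting values of $\min\{\delta_i^2/\bar\rho_i^2,1\}$. By (8) and Chernoff's bound, w.h.p.

$$D_1/2-1\le\hat D\le2D_1+1 .$$

Reject if $\hat D>3\lambda^{15}m$. In that case $D_1\ge\lambda^{15}m$. Otherwise $D_1\le8\lambda^{15}m$.

**Stage 2: find the rows that moved.** We use the following guarantee of CountSketch [19]. For a fixed $t\in\mathbb R^E$ and an integer $L\ge1$, $O(L\lambda^2)$ random linear measurements w.h.p. determine every coordinate of $t$ up to an error $\|t_{-L}\|/\sqrt L$. Here $t_{-L}$ omits the $L$ entries of largest magnitude.

For a Gaussian vector $\xi$, put $t_i=a_i^\top W\xi/\bar\rho_i$. Each linear measurement of $t$ is one sum. W.h.p., $|t_i|\le2\lambda\delta_i/\rho_i$ for all $i$. Since $\omega_i\ge\beta$,

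$$\sum_i\min\{t_i^2,1\}\le4\lambda^2D_1/\beta\le L_0:=32\lambda^{17}m/\beta .$$

Taking $L=\lceil L_0(100/\tau)^2\rceil$ therefore gives every $t_i$ up to an error $\tau/100$.

Repeat this for $\lambda^{20}$ Gaussian vectors and take root mean squares. This estimates every $\delta_i/\rho_i$ up to a factor $1\pm o(1)$ and an additive error $\tau/100$. Let $U$ be the set of rows whose estimate is at least $\tau/8$. Then

$$\delta_i\le\tau\rho_i/4\quad(i\notin U),\qquad\delta_i\ge\tau\rho_i/16\quad(i\in U).$$

It follows that $\sum_{i\in U}\omega_i\lesssim m$ and $|U|\lesssim m/\beta$. This stage uses $\tilde O(1+mE/Q)$ sums.

**Stage 3: update the rows.** For $i\in U$, compute $z_i'$ and read $\sigma_i'$. For $i\notin U$, keep the stored values. The error of a kept row is at most $(\alpha+\sqrt2/4)\tau\rho_i$, and $\rho_i'\ge(1-\tau/2)\rho_i$. So the first part of (7) holds at $p'$ with age $\alpha+1$.

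Reject if $\sum_{i\in U}\bar\omega_i'>\lambda^{34}m$. To justify this, note that $\rho_i'\le\rho_i+\sqrt2\delta_i$. Hence $\delta_i\ge\tau\rho_i'/18$ on $U$, and rejection implies

$$D_2\ge(\tau/18)^2\sum_{i\in U}\omega_i'\ge\lambda^{15}m .$$

If there is no rejection, then

$$\sum_{i\notin U}d_i\delta_i^2+\sum_{i\in U}(\omega_i+\omega_i')\lesssim m .\tag{14}$$

**Stage 4: update the gradient.** Let $\Theta$ be the matrix obtained from $e^M$ by capping its eigenvalues at $1$. Then

$$\|\Theta\|\le1,\qquad\|\Theta r_i\|\le\sigma_i,\qquad\|r_i'-\Theta r_i\|\le\delta_i .$$

Define the random vectors

$$X_i=(Y_i'-\bar y_i')\,r_i'-(Y_i-\bar y_i)\,\Theta r_i .$$

Since $\psi(p)=\mathbb E_p\nabla f_0+\sum_iy_ia_i$, we have

$$R'^\top\psi(p')=\Theta R^\top\psi(p)+Z+\sum_i\mathbb EX_i,\tag{15}$$

where

$$Z=R'^\top(\mathbb E_{p'}\nabla f_0+A^\top\bar y')-\Theta R^\top(\mathbb E_p\nabla f_0+A^\top\bar y).$$

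The vector $Z$ is computed exactly with $O(Q)$ sums. Replacing $R^\top\psi(p)$ by $\bar u$ in (15) introduces an error of at most $\alpha\tau$, because $\Theta$ is a contraction. It remains to estimate the last term within $\tau$.

For $i\in U$, Lemma 8 and (8) give $\mathbb E\|X_i\|^2\lesssim(\omega_i+\omega_i')^2$. For $i\notin U$ we have $\bar y_i'=\bar y_i$, so

$$X_i=(Y_i'-Y_i)\,\Theta r_i+(Y_i'-\bar y_i')(r_i'-\Theta r_i),\qquad\mathbb E\|X_i\|^2\lesssim\omega_id_i\delta_i^2 .$$

Sample an index $i$ with probability $\pi_i$ proportional to $\bar\omega_i+\bar\omega_i'$. Both states are admissible, so Lemma 3 gives $1/\pi_i\lesssim Q/(\omega_i+\omega_i')$. The vector $X_i/\pi_i$ is an unbiased estimate of $\sum_i\mathbb EX_i$. By (14), its second moment is

$$\sum_i\mathbb E\|X_i\|^2/\pi_i\lesssim Qm .$$

Average $\tilde O(Qm)$ independent copies, each with a fresh $\Xi$. By Chebyshev's inequality, the average is within $\tau/3$ of its mean with probability at least $0.9$. Form $\lambda^2$ such averages, and select one that lies within $2\tau/3$ of more than half of them. W.h.p., such an average exists and its error is at most $\tau$.

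The sampled coefficients take $\tilde O(Qm)$ sums in total. Once they are public, each average has the form $R'^\top A^\top c'-\Theta R^\top A^\top c''$ for public vectors $c'$ and $c''$, and takes $O(Q)$ further sums. This gives the second part of (7) with age $\alpha+1$, within the stated budget. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Consider one iteration, and suppose that all its randomized subroutines succeed.

*Descent.* We prove the following by induction on $j$. If $\Phi(p)\le\phi\le Q\lambda^3$, then $\mathrm{Advance}(j,p)$ visits only admissible states, and any state $q$ that it returns satisfies

$$\Phi(q)\le\phi-\lambda^{-7}2^j .\tag{16}$$

After line 1, inequality (16) follows from Lemma 6 if $j=0$. If $j>0$, it follows from two applications of the induction hypothesis. If Transfer rejects, Lemmas 4 and 5 give

$$\Phi(\mathrm{mid}(p,q))\le\tfrac12\big(2\phi-\lambda^{-7}2^j-2^j\big)\le\phi-\lambda^{-7}2^j .$$

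So line 2 preserves (16).

*Ages.* The summary returned by a call is exactly one unit older than its input. Hence all ages are at most $j_0+2\le\lambda^2$.

*Number of rejections.* By Lemma 3, the matrix $M$ joining two admissible states has norm $O(n)$. Each midpoint operation halves both $M$ and the difference of the means. After $b\ge\log_2\|M\|$ such operations, $\delta_i\le2^{-b}n^{O(1)}$ for every row, and so $D(p,q)\le4^{-b}n^{O(1)}$. Each call therefore has $O(\lambda)$ rejections.

*Halting.* If $\mathrm{Advance}(j_0,p_0)$ returned, (16) would give a state with $\Phi\le-Q\lambda^3$. This contradicts Lemma 3, so Step must halt.

*Cost.* There are at most $2^{j_0-j}$ calls at level $j$, and $2^{j_0}=\tilde O(Q)$. By Lemmas 1, 5 and 6, the number of sums is

$$\tilde O(E)+2^{j_0}\tilde O(Q)+\sum_{j=0}^{j_0}2^{j_0-j}\,\tilde O\big(2^j(E/Q+Q)\big)=\tilde O(E+Q^2).$$

The number of batches is $\tilde O(Q)$.

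*The new rounding.* Let $(x,R)$ be the halting state. Lemmas 7 and 1(d) show that $F\le F^\star+\Delta/2$ on

$$w^0+0.9R^0x+0.45R^0R\,\mathbb B .$$

By Lemmas 7 and 1(c), both $0$ and $x^\star$ lie in $x+32Q\lambda^5R\mathbb B$. Hence

$$\|R^{-1}(x^\star-0.9x)\|\le36Q\lambda^5\le0.1n .$$

Thus (10) is a rounding with gap $\Delta/2$.

*Probability.* Conditionally on the past, each subroutine fails with probability $e^{-\Omega(\lambda^2)}$. There are $n^{O(1)}$ of them, so the iteration fails with probability at most $n^{-2}$. Iteration $t$ uses $nt$ in place of $n$, and $\sum_{t\ge1}(nt)^{-2}\le1/n$. ∎

**Proof of Corollary 1.** By (9) and Lemma 1(b), the singular values of each halting matrix lie in $[n^{-O(1)},n^{O(1)}]$. During the first $\lambda^2$ iterations, the singular values of the rounding matrices therefore lie in $[e^{-O(\lambda^3)},e^{O(\lambda^3)}]$. The same bounds hold for all nonzero row norms read in Appendix A, because $B$ is integral.

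The slack between $0.4$ and $0.45$ above allows each $w^t$ to be rounded to a dyadic grid with $O(\lambda^4)$ bits. The products $b_i^\top w^t$ can then be computed exactly. Compute every other sum with absolute error at most $e^{-\lambda^7}$.

The function $f$ and all states are defined exactly by the numbers that the agents actually hold. Transmission errors therefore enter only the estimates in Lemmas 1, 5 and 6. In the power method they are amplified by at most $n^{O(\lambda^4)}$, since the iterated matrix has eigenvalues in $[1,n^{O(1)}]$. In the remaining estimates, which are built from averages, medians, norms and the functions $\Upsilon$, the amplification is at most $n^{O(1)}$. Every required tolerance is at least $e^{-O(\lambda^3)}$. Running each estimator with half its stated tolerance thus absorbs these errors.

Finally, every total has magnitude at most $e^{\lambda^7}$ w.h.p. The agents can therefore add their rounded shares in fixed-point arithmetic modulo an integer of $O(\lambda^7)$ bits, whatever the sizes of the individual shares. ∎
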